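# A short proof of selection consistency for iterated penalization in semiparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai and Ma (2012) select covariates in a semiparametric model with a group Lasso followed by a reweighted group Lasso. Their main theorem asserts selection consistency under a sparse Riesz condition, and its proof defers to two separate analyses in earlier papers. We treat both steps with one elementary lemma. The criterion is minimized under a cap on the number of groups, and a single quadratic inequality shows that the cap is not reached. Uniqueness, sparsity and an error bound follow together. We also show that the published theorem is false without some restriction on the group sizes. For bounded group sizes, we recover its conclusions, constants and rates whenever the largest group is at most 16 times the size of the smallest, and 16 cannot be replaced by 17. The same proof covers arbitrary group sizes when the rank and the tuning parameters are scaled accordingly.

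**Keywords**

Adaptive group Lasso; Selection consistency; Sparse Riesz condition

## 1. Introduction

A semiparametric model lets some covariates act linearly and others through unknown functions. When many of the covariates are irrelevant, one would like to identify the rest with probability tending to one. Dai and Ma (2012), abbreviated DM below, study this problem for the model

$$Y=\alpha+\sum_{j=1}^{p_1}\beta_jX_j+\sum_{j=p_1+1}^{p}f_j(X_j)+\varepsilon. \tag{1}$$

They expand each $f_j$ in a basis, fit a group Lasso (Yuan and Lin 2006), and refit with adaptive weights (Zou 2006). Their Theorem 1 states that the first fit is sparse and consistent. Their Theorem 2, the main result, states that the second fit selects exactly the relevant covariates.

There are two established routes to results on the first fit. Zhang and Huang (2008) bound the size of the selected model through projection inequalities and a continuation argument along the Lasso path. Zhang (2010) and Huang and Zhang (2012) improve the constants, and Wei and Huang (2010) and Huang, Horowitz and Wei (2010) treat groups. This is the route that DM invoke. The other route first bounds the error of a possibly dense estimate, through a restricted eigenvalue or null space property, and then counts the selected variables (Bickel et al. 2009; Belloni and Chernozhukov 2013; Foucart 2022). Deriving such a property from sparse eigenvalues requires decomposing a dense vector into sparse pieces. The sharp conditions for error bounds of this kind are due to Cai and Zhang (2014) for constrained $\ell_1$ minimization and to R. Y. Zhang (2026) for the Lasso, with or without a sparsity constraint.

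On either route, the second fit receives a separate analysis. One solves the problem on the true support and verifies the optimality conditions off that support (Huang, Ma and Zhang 2008; Wainwright 2009). In DM this produces four error probabilities, for which the reader is referred to earlier work.

The proof given here replaces all of these arguments by one lemma, applied twice. It uses no solution path, cone condition, sparse decomposition or inverse Gram matrix. Apart from elementary convexity, its only outside input is Hoeffding's inequality.

The ingredients of the lemma have precedents. A constrained minimizer that leaves its cap unused is a familiar certificate of global optimality in low-rank optimization (Journée et al. 2010). Index sets lying between the support and the set of tight optimality conditions appear in Zhang and Huang (2008), and the latter set underlies the uniqueness theory in Tibshirani (2013). The quadratic inequality is the one behind the Kantorovich inequality; see also Nesterov (2004, Theorem 2.1.12). Our contribution is to apply that inequality group by group at the capped minimizer, which makes the other steps unnecessary.

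Section 2 recalls the estimates. Section 3 states the theorems and compares them with the published ones. Section 4 shows why the published statements need a correction, and Section 5 contains some remarks. The complete proof is in the Appendix.

## 2. Iterated penalized variable selection

As in DM, the variables are centered and each $f_j$ is a linear combination of $s_j$ known basis functions. A linear effect has $s_j=1$. For $n$ observations, (1) becomes

$$\mathbf Y=\mathbf Z\beta^0+\boldsymbol\varepsilon=\sum_{j=1}^p\mathbf Z_j\beta_j^0+\boldsymbol\varepsilon, \tag{2}$$

where $\mathbf Z_j$ is $n\times s_j$ and $\mathbf Z$ has $q=\sum_js_j$ columns. The subscript $j$ refers to a group of coordinates, and $\|\cdot\|$ is the Euclidean norm. The two estimates are

$$\tilde\beta=\arg\min_b\Big\{\|\mathbf Y-\mathbf Zb\|^2+\lambda_1\sum_j\frac{\|b_j\|}{\sqrt{s_j}}\Big\}, \tag{3}$$

$$\hat\beta=\arg\min_b\Big\{\|\mathbf Y-\mathbf Zb\|^2+\lambda_2\sum_j\frac{\|b_j\|}{\sqrt{s_j}\,\|\tilde\beta_j\|}\Big\}. \tag{4}$$

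Groups with $\tilde\beta_j=0$ are held at zero in (4).

## 3. Asymptotic selection property

Write $S(b)=\{j:b_j\ne0\}$, $A=S(\beta^0)$ and $k=|A|$. Let $\Sigma=\mathbf Z^T\mathbf Z/n$, and let $\Sigma_B$ be its principal submatrix on a set $B$ of groups. We let $q\to\infty$ with $n$ and use the following assumptions.

- **(A1)** $k<K_1$ for a constant $K_1$.
- **(A2)** The observations $(Y_i,Z_i)$ are i.i.d., $E(Z_i\varepsilon_i)=0$, and $P(|\varepsilon_i|>u)\le K_2\exp(-K_3u^2)$ for all $u\ge0$, with constants $K_2,K_3>0$.
- **(A3)** The entries of $\mathbf Z$ are bounded in absolute value by a constant $K_4$.
- **(A4)** The sparse Riesz condition holds with an integer rank $r$. That is, for constants $0<c_l<c_u$ and with probability tending to one, all eigenvalues of all $\Sigma_B$ with $|B|\le r$ lie in $[c_l,c_u]$.
- **(A5)** $\|\beta_j^0\|\ge\beta_*$ for all $j\in A$, with a constant $\beta_*>0$.

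Put $C=c_u/c_l$. With $r=(3+4C)k$, these are the assumptions under which DM work. Two of them appear in their proofs rather than in their list: their Lemma 1 treats the errors as centered given the covariates, and (A5) is asserted in the proof of their Theorem 1(ii). We take $k\ge1$; the trivial case $k=0$ is noted in the Appendix.

Define

$$s=\max_js_j,\qquad \rho=\frac{\max_js_j}{\min_js_j},\qquad \kappa=\frac{(C-1)^2}{4C}.$$

The quantities $r$, $s$ and $\rho$ may depend on $n$. The rank we need is

$$r>(1+L\kappa\rho)k\quad\text{for some constant }L>1. \tag{5}$$

**Theorem 1.** *Assume (A1)–(A4) and (5). There is a constant $K$, depending only on $K_2,K_3,K_4$ and $L$, such that if $\lambda_1\ge Ks\sqrt{n\log q}$, then with probability tending to one $\tilde\beta$ is unique and*

*(i) $|S(\tilde\beta)|\le(1+L\kappa\rho)k$;*

*(ii) $A\subset S(\tilde\beta)$, provided that (A5) holds and $\lambda_1/n\to0$;*

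*(iii) $\|\tilde\beta-\beta^0\|^2\le k\lambda_1^2/(n^2c_l^2)$.*

When $\lambda_1/n\to0$, the weights in (4) therefore stay bounded on $A$ and diverge off $A$. This is what removes the remaining false positives.

**Theorem 2.** *Assume (A1)–(A5) and (5), let $\lambda_1$ be as in Theorem 1, and suppose that*

$$\frac{\sqrt\rho\,\lambda_1}{n}\to0,\qquad\frac{\lambda_2}{n}\to0,\qquad\frac{s\lambda_1}{\lambda_2}\sqrt{\frac{\log q}{n}}\to0. \tag{6}$$

*Then with probability tending to one $\hat\beta$ is unique and $S(\hat\beta)=A$.*

In the notation of DM, the conclusion reads $P(\operatorname{sgn}(\hat\beta)=\operatorname{sgn}(\beta^0))\to1$.

To recover the published statements, let $s$ be bounded and take their rank $r=(3+4C)k$.

*Rank.* Condition (5) holds whenever $\kappa\rho<2+4C$. A constant $L$ then exists because $\rho$ takes finitely many values. If $\kappa\rho<1+4C$, part (i) also gives their bound $|S(\tilde\beta)|\le(2+4C)k$. Since $16\kappa<4C$, both inequalities hold for every $C$ when $\rho\le16$.

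*Error bound.* DM bound the smaller quantity $\sum_j\|\tilde\beta_j-\beta_j^0\|^2/s_j$ by four times the right side of (iii) plus a stochastic term. Part (iii) implies their bound.

*Tuning.* DM take $\log q/n\to0$, $\lambda_1\ge O(1)\sqrt{n\log q}$, $\lambda_1/n\to0$ and $\lambda_2=O(\sqrt{n\log q})$. We read $O(1)$ as a sufficiently large constant. We read the last condition as an exact order, since an upper bound alone would allow the second penalty to vanish. These choices satisfy (6), whose third expression is then of order $\lambda_1/n$. The whole range $\log q=o(n)$ is thus covered. If $\lambda_1\asymp\sqrt{n\log q}$, any $\lambda_2$ with $\log q\ll\lambda_2\ll n$ will do.

Growing bases are covered as well. For example, let $s\asymp n^{1/5}$, $\log q=o(n^{2/5})$ and $\lambda_1=\lambda_2=Ks\sqrt{n\log q}$. Then (6) holds, and Theorem 2 applies under the rank (5).

## 4. Counterexamples

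The statements in DM place no restriction on $\rho$ or $s$. The following examples show that neither can be ignored. In both, the errors are standard normal and independent of the covariates. A *sign* is a uniform random variable on $\{-1,1\}$, and all signs are independent. Each group takes finitely many values, so it can be written as a vector of basis functions of one scalar covariate.

### 4.1. Unequal group sizes

Fix an odd integer $C\ge3$ and positive integers $s,r$ with $r<1+\kappa s$. We construct a model satisfying (A1)–(A5), with $k=1$ and $\rho=s$, in which the relevant covariate is never selected. The design is a weighted version of the projection example of Cai and Zhang (2014).

Put $N=s(C-1)/2$ and $\phi(t)=(N-r+1)t^2/(1+Nt^2)$. Then $\sqrt s/N\le1$ and

$$\phi(\sqrt s/N)>\frac{s(N-\kappa s)}{N(N+s)}=\frac1C .$$

Choose $0<t<\sqrt s/N$ with $\phi(t)>1/C$. Let $w=(1,-t,\dots,-t)^T\in\mathbb R^{N+1}$ and $\Pi=I-ww^T/\|w\|^2$. Let $W=\Pi V$, where $V$ is a vector of signs. Then $W$ has covariance $\Pi$, and $W_1=t\sum_{j=2}^{N+1}W_j$.

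Group 1 is the single variable $W_1$, and $Y=W_1+\varepsilon$. For $2\le j\le N+1$, group $j$ consists of $W_j$ and $s-1$ further signs. Add $n$ groups of $s$ signs each, so that $q\to\infty$ and $\log q/n\to0$.

Only (A4) needs checking. For $|B|\le r$, each eigenvalue of $\Pi_B$ equals either $1$ or $1-\|w_B\|^2/\|w\|^2$. The latter is at least $\phi(t)$, because $\|w_B\|^2\le1+(r-1)t^2$. The covariance matrix of any $r$ groups therefore has its spectrum in $[\phi(t),1]$. By inequality (11) of the Appendix and a union bound, the entries of $\Sigma-E\Sigma$ tend to zero uniformly, in probability. The submatrices in question have order at most $rs$, which is fixed. Hence (A4) holds with any $c_l\in(1/C,\phi(t))$ and $c_u=Cc_l>1$.

Now take any $b$ with $b_1\ne0$. Add $tb_1$ to the coefficient of each of $W_2,\dots,W_{N+1}$, and replace $b_1$ by zero. The fitted values are unchanged, while the penalty in (3) falls by at least $\lambda_1|b_1|(1-Nt/\sqrt s)$. This is positive for every $\lambda_1>0$. So $\tilde\beta_1=0$, and consequently $\hat\beta_1=0$.

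With the published rank $r=3+4C$, the construction applies whenever $\kappa s>2+4C$. For instance, $C=43$ and $s=17$ give $\kappa s>174=2+4C$. Theorems 1(ii) and 2 of DM therefore fail at $\rho=17$.

### 4.2. Growing group sizes

Take $p=11$ groups, each consisting of $s=\lfloor n^{2/5}\rfloor$ signs. Let $\|\beta_1^0\|=1$ and let the other groups be null. The expected squared Frobenius norm of $\Sigma-I$ is at most $q^2/n\to0$. So (A4) holds with $c_l=2/3$, $c_u=4/3$ and the published rank $3+4C=11$. Let $\lambda_1$ and $\lambda_2$ be of order $\sqrt{n\log q}$.

Given $\mathbf Z$, the least squares estimate $\check\beta$ is $N(\beta^0,\Sigma^{-1}/n)$. Thus $\|\check\beta_j-\beta_j^0\|=(1+o_p(1))\sqrt{s/n}$, and $\min_j\|\check\beta_j\|\ge n^{-3/10}/2$ with probability tending to one. Write either criterion in the form (7) of the Appendix. By the optimality conditions (9), its minimizer $b$ satisfies

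$$c_l\|b-\check\beta\|\le\|\Sigma(b-\check\beta)\|\le\sqrt{11}\max_j\mu_j .$$

In the first step $\max_j\mu_j=O(n^{-7/10}\sqrt{\log n})$, so $\min_j\|\tilde\beta_j\|\ge n^{-3/10}/4$ for large $n$. In the second step it follows that $\max_j\mu_j=O(n^{-2/5}\sqrt{\log n})=o(n^{-3/10})$. Both steps therefore select all 11 groups with probability tending to one, contrary to Theorems 1(i) and 2 of DM.

## 5. Discussion

The difficulty in using a sparse Riesz condition is a circularity: the condition applies only to sparse vectors, and sparsity of the estimate is one of the things to be proved. Earlier proofs resolve this by following the solution path or by extending the condition to a cone. A capped minimizer is sparse by construction, so the condition applies to it directly. The resulting count of false positives also serves for the second step, where it falls below one.

The shorter argument loses nothing in the constant. By Section 4.1, the coefficient $\kappa$ in (5) cannot in general be reduced. For $\rho=1$, $c_l=1-\delta$ and $c_u=1+\delta$, the inequality $r>(1+\kappa)k$ becomes $\delta<\sqrt{1-k/r}$. This is the threshold of Cai and Zhang (2014) and R. Y. Zhang (2026), which is sharp for $r\ge4k/3$. A dependence of the rank on $\rho$ already appears in Wei and Huang (2010), whose bound on the model size is $(2+4\rho C)k$ for the weights $\sqrt{s_j}$.

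We have not treated the boundary case $r=(1+\kappa\rho)k$, and we do not claim that the tuning conditions are optimal when $s$ diverges. Like DM, we take the basis expansions to be exact and the tuning parameters to be deterministic.

## References

- Belloni A, Chernozhukov V. Least squares after model selection in high-dimensional sparse models. *Bernoulli*. 2013; 19:521–547.
- Bickel PJ, Ritov Y, Tsybakov AB. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*. 2009; 37:1705–1732.
- Cai TT, Zhang A. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Transactions on Information Theory*. 2014; 60:122–132.
- Dai Y, Ma S. Variable selection for semiparametric regression models with iterated penalization. *Journal of Nonparametric Statistics*. 2012; 24:283–298.
- Foucart S. The sparsity of LASSO-type minimizers. 2022. arXiv:2209.04986.
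- Huang J, Horowitz JL, Wei F. Variable selection in nonparametric additive models. *Annals of Statistics*. 2010; 38:2282–2313.
- Huang J, Ma S, Zhang CH. Adaptive Lasso for sparse high-dimensional regression models. *Statistica Sinica*. 2008; 18:1603–1618.
- Huang J, Zhang CH. Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications. *Journal of Machine Learning Research*. 2012; 13:1839–1864.
- Journée M, Bach F, Absil PA, Sepulchre R. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM Journal on Optimization*. 2010; 20:2327–2351.
- Nesterov Y. *Introductory Lectures on Convex Optimization*. Boston: Kluwer; 2004.
- Tibshirani RJ. The lasso problem and uniqueness. *Electronic Journal of Statistics*. 2013; 7:1456–1490.
- Vershynin R. *High-Dimensional Probability*. Cambridge: Cambridge University Press; 2018.
- Wainwright MJ. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*. 2009; 55:2183–2202.
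- Wei F, Huang J. Consistent group selection in high-dimensional linear regression. *Bernoulli*. 2010; 16:1369–1384.
- Yuan M, Lin Y. Model selection and estimation in regression with grouped variables. *JRSSB*. 2006; 68:49–67.
- Zhang CH. Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics*. 2010; 38:894–942.
- Zhang CH, Huang J. The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Annals of Statistics*. 2008; 36:1567–1594.
- Zhang RY. Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. 2026. arXiv:2608.29018.
- Zou H. The adaptive Lasso and its oracle properties. *JASA*. 2006; 101:1418–1429.

## Appendix

Let $\xi=\mathbf Z^T\boldsymbol\varepsilon/n$. After division by $2n$, both criteria have the form

$$F(b)=\frac1{2n}\|\mathbf Y-\mathbf Zb\|^2+\sum_j\mu_j\|b_j\|,\qquad\mu_j>0. \tag{7}$$

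### Lemma 1

*Suppose that the eigenvalue bounds in (A4) hold, and that $a,d>0$ satisfy*

$$\mu_j+\|\xi_j\|\le a\ \ (j\in A),\qquad\mu_j-\|\xi_j\|\ge d\ \ (j\notin A),\qquad k+\kappa ka^2/d^2<r. \tag{8}$$

*Then $F$ has a unique minimizer $b$, and*

$$|S(b)\setminus A|\le\kappa ka^2/d^2,\qquad\|b-\beta^0\|\le a\sqrt k/c_l .$$

### Proof

Let $b$ minimize $F$ subject to the cap $|A\cup S(b)|\le r$. Such a point exists because $F$ is continuous and coercive and the feasible set is closed. Put

$$h=b-\beta^0,\qquad v=\Sigma h,\qquad g=\mathbf Z^T(\mathbf Y-\mathbf Zb)/n=\xi-v .$$

If group $j$ can be varied freely without violating the cap, then $g_j$ is a subgradient of $\mu_j\|\cdot\|$ at $b_j$. That is,

$$\|g_j\|\le\mu_j,\qquad g_j^Tb_j=\mu_j\|b_j\|. \tag{9}$$

This applies to every $j\in A\cup S(b)$. The equality also holds for all other $j$, since there $b_j=0$.

*The two bounds.* The set $T=A\cup\{j:\|g_j\|\ge\mu_j\}$ contains $S(b)$, by the equality in (9). Choose $B$ with $A\cup S(b)\subset B\subset T$ and $|B|=\min(r,|T|)$. Since $v=\xi-g$, and $h_j=b_j$ off $A$, (8) and (9) give

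$$\begin{aligned}&\|v_j\|\le a&&(j\in A),\\&\|v_j\|\ge d,\quad h_j^Tv_j=b_j^T\xi_j-\mu_j\|b_j\|\le0&&(j\in B\setminus A).\end{aligned} \tag{10}$$

As $h$ vanishes off $B$ and $|B|\le r$,

$$c_l\|h\|^2\le h^Tv\le\sum_{j\in A}h_j^Tv_j\le a\sqrt k\,\|h\|,$$

which is the error bound. For the count, set

$$Q_j=(v_j-c_lh_j)^T(v_j-c_uh_j)=c_lc_u\Big\|h_j-\frac{c_l+c_u}{2c_lc_u}v_j\Big\|^2-\kappa\|v_j\|^2 .$$

By (10), expanding the first expression gives $Q_j\ge d^2$ on $B\setminus A$, and the second expression gives $Q_j\ge-\kappa a^2$ on $A$. Since $v_B=\Sigma_Bh_B$ and the spectrum of $\Sigma_B$ lies in $[c_l,c_u]$,

$$|B\setminus A|\,d^2-\kappa ka^2\le\sum_{j\in B}Q_j=h_B^T(\Sigma_B-c_lI)(\Sigma_B-c_uI)h_B\le0 .$$

Hence $|S(b)\setminus A|\le|B\setminus A|\le\kappa ka^2/d^2$.

*Removing the cap.* By (8) we now have $|B|<r$. Thus $B=T$ and the cap is not reached. Any single group can therefore be varied freely, and (9) holds for all $j$. For every $x\in\mathbb R^q$,

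$$F(x)-F(b)=\tfrac12(x-b)^T\Sigma(x-b)+\sum_j\big(\mu_j\|x_j\|-g_j^Tx_j\big),$$

and each term on the right is nonnegative. So $b$ is a global minimizer. If $F(x)=F(b)$, then $x$ vanishes off $T$, where $\|g_j\|<\mu_j$. Since $\Sigma_T$ is positive definite, the quadratic term then forces $x=b$. ∎

### Proof of Theorem 1

We use Hoeffding's inequality for subgaussian variables (Vershynin 2018, Proposition 2.5.2 and Theorem 2.6.2). If $U_1,\dots,U_n$ are independent and centered, with $P(|U_i|>u)\le M\exp(-mu^2)$ for all $u\ge0$, then

$$P\Big(\Big|\frac1n\sum_iU_i\Big|>t\Big)\le2\exp(-c_0nt^2)\qquad(t\ge0), \tag{11}$$

where $c_0>0$ depends only on $M$ and $m$. By (A2) and (A3), this applies to each of the $q$ coordinates of $\xi$. A union bound shows that, with probability at least $1-2/q$,

$$\max_j\|\xi_j\|\le\tau:=\sqrt{\frac{2s\log q}{c_0n}} .$$

Let $\Omega_n$ be the event that this bound and the eigenvalue bounds in (A4) hold. Then $P(\Omega_n)\to1$. The rest of the argument takes place on $\Omega_n$ and is deterministic.

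In (3), $\mu_j=\lambda_1/(2n\sqrt{s_j})$ lies between $\mu:=\lambda_1/(2n\sqrt s)$ and $\sqrt\rho\,\mu$. Define $\theta\in(0,1)$ by $(1+\theta)^2/(1-\theta)^2=L$, and take $K=\theta^{-1}\sqrt{8/c_0}$. Then $\tau\le\theta\mu$. By (5), condition (8) holds with

$$a=(1+\theta)\sqrt\rho\,\mu,\qquad d=(1-\theta)\mu,\qquad a^2/d^2=L\rho .$$

Since $\rho\le s$, we have $a\le\lambda_1/n$. Lemma 1 now gives uniqueness, (i) and (iii). Part (ii) follows from (iii) and (A5). ∎

If $k=0$, the bound $\tau\le\theta\mu$ alone gives $F(x)-F(0)\ge\sum_j(\mu_j-\|\xi_j\|)\|x_j\|>0$ for $x\ne0$. Both estimates then equal $\beta^0=0$, and no rank condition is needed.

### Proof of Theorem 2

Put $\eta=\sqrt k\,\lambda_1/(nc_l)$, which tends to zero by (6). On $\Omega_n$ and for large $n$, Theorem 1(iii) gives $\|\tilde\beta_j\|\ge\beta_*/2$ on $A$ and $\|\tilde\beta_j\|\le\eta$ off $A$. Delete the groups with $\tilde\beta_j=0$. None of them is in $A$, so (2) and the eigenvalue bounds remain valid. Criterion (4) now has the form (7) with $\mu_j=\lambda_2/(2n\sqrt{s_j}\,\|\tilde\beta_j\|)$. Set

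$$a=\frac{\sqrt\rho\,\lambda_2}{n\beta_*\sqrt s}+\tau,\qquad d=\frac{\lambda_2}{4n\eta\sqrt s}.$$

Then $\mu_j+\|\xi_j\|\le a$ on $A$, and $\mu_j\ge2d$ off $A$. By (A1), (6) and $\tau\le\lambda_1/n$,

$$\frac\tau d=O\Big(\frac{s\lambda_1}{\lambda_2}\sqrt{\frac{\log q}n}\Big)\to0,\qquad\frac ad=\frac{4\sqrt\rho\,\eta}{\beta_*}+\frac\tau d\to0,\qquad a\le\frac{\lambda_2}{n\beta_*}+\frac{\lambda_1}n\to0 .$$

For large $n$ we therefore have $\tau\le d$ and $\kappa ka^2/d^2<1\le r-k$, so (8) holds. By Lemma 1, $\hat\beta$ is unique and, for large $n$,

$$|S(\hat\beta)\setminus A|<1,\qquad\|\hat\beta-\beta^0\|\le a\sqrt k/c_l<\beta_* .$$

The first inequality gives $S(\hat\beta)\subset A$, and the second gives $A\subset S(\hat\beta)$. ∎
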